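# Corralling Stochastic Bandit Learners with Optimal Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many online services route each request to one of several learning algorithms that they cannot inspect. We study this corralling problem in stochastic environments, when only a bound on each learner's expected regret is known. Arora, Marinov and Mohri obtained regret $O(\log^2 T)$ and asked whether this rate can be improved or is necessary. We settle the question by judging each learner through short, repeated training runs. Our first algorithm adds only $O(\log T)$ to a constant multiple of the best learners' own regret, even when several learners share the best arm. For finitely many reward values, we determine the optimal coefficient of $\log T$ on each instance and give a second algorithm that attains it. We also show that our finite-time guarantee requires $\Omega(\log T)$ copies of a learner.

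## I. Introduction

Ad exchanges, loan brokers and distributed classification services pass each request to one of several providers and observe only the outcome. Each provider runs its own learning algorithm and keeps its actions private. A provider that performs poorly may be inferior, or it may not have finished learning. The task of earning nearly as much as the best provider is called *corralling* [3].

We assume that the master knows one fact about each learner: a bound on its expected regret that holds at all times. Arora, Marinov and Mohri [2] studied this setting with bounds of order $\sqrt{k_i t\log t}$ and a unique best learner $i^*$. By running $O(\log T)$ copies of every learner, they obtained regret
$$O\Big(R_{i^*}(T)\log T+\sum_{i\ne i^*}\frac{k_i\log^2T}{\Delta_i}\Big).$$
Here $R_{i^*}$ is the best learner's own regret, and $\Delta_i$ is the gap between the best arms of $i^*$ and $i$. They asked whether $\log^2T$ can be improved or has a matching lower bound [2, Sec. 4.1]. They also conjectured that the factor $k_i$ cannot be removed.

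Our starting point is an idea of Tekin and van der Schaar [1]. An arm that is itself a learner must be trained at the caller's expense before it is judged, so a training phase is needed besides exploration and exploitation. We make a *training run* the unit of evidence. A run is just long enough to reveal the learner's quality with constant probability. Confidence comes from repeating it, and we repeat it only for learners that are about to be discarded.

This removes a factor $\log T$ from both terms above, as well as the uniqueness assumption. It also leads to an exact answer: the optimal coefficient of $\log T$ is the smallest regret per unit of evidence that a training run can achieve. For the bound $\sqrt{kt}$, this coefficient is $\Theta(k/\Delta)$ for every learner, which proves the conjecture in an instance-wise form. As the bound becomes loose, the coefficient is asymptotic to $2.455\ldots\,k/\Delta$.

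Section II reviews earlier work, and Section III defines the model and the regret. Section IV gives the finite-time algorithm. Section V determines the exact constant, and Section VI concludes.

## II. Related Work

Two lines of work are relevant: bandits whose arms are learners, and instance-optimal regret.

In [1], cooperating classifiers follow one protocol and train each other according to deterministic control functions. The resulting regret is polynomial in $T$. The general corralling methods of [3], [4] have regret bounds of order at least $\sqrt T$. Gap-dependent bounds appear in [5], [6], but they assume that each learner meets its bound with high probability at all times. This is a stronger assumption, because learners that are not told the horizon generally have only polynomial regret tails [7].

The closest work is [2]. Its algorithm UCB-C uses the same information as ours. Its second algorithm needs learners that are stable under importance-weighted feedback. Table I compares the guarantees. We borrow the use of independent copies from [2] and staged elimination from [13]. Restarting to suppress rare long failures goes back at least to [14].

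**Table I. Guarantees for regret bounds of order $\sqrt{k_it\log t}$**

| | UCB-C [2] | Tsallis-INF [2] | Theorem 1 | Theorems 3 and 4 |
|---|---|---|---|---|
| Needs stable learners | no | yes | no | no |
| Best arm may be shared | no | no | yes | yes |
| Cost of learner $i$ | $\frac{k_i}{\Delta_i}\log^2T$ | $\frac{k_i}{\Delta_i}\log^5T$ | $\frac{k_i}{\Delta_i}\log\frac{ek_i}{\Delta_i}\,\log T$ | $C_i\log T$, with $C_i$ optimal |
| Factor on a unique best learner's regret | $O(\log T)$ | $O(1)$ | $O(1)$ | $1+o(1)$ |

Exact regret constants are known for ordinary arms [8], [9] and for structured problems [10]–[12]. We use their change-of-measure argument and the estimate, verify and fall back design of [11], [12]. Those results do not apply directly here. There are infinitely many ways to train a learner, a run may be arbitrarily long, and the best learner may never attain its limiting reward in a finite run.

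## III. Problem Formulation

There are $M$ learners and a master that knows the horizon $T\ge2$. Rewards lie in a set $\mathcal X\subseteq[0,1]$ containing $0$ and $1$. Each round has three steps: (i) the master calls an existing or a fresh copy of a learner; (ii) that copy takes an action, which the master does not see; (iii) the reward is shown to the master and to that copy.

Copies are independent and change only when called. The *age* of a copy is the number of calls it has received. To the master, learner $i$ is therefore the unknown law $P_i$ of the rewards $X_1,X_2,\dots$ of one copy.

**Assumption 1.** Each learner has an unknown *value* $\mu_i\in[0,1]$ and a known *envelope* $B_i$ such that, for all $t\geq 1$,
$$E[X_t\mid X_1,\dots,X_{t-1}]\le\mu_i,\qquad R_i(t):=t\mu_i-E\sum_{s\le t}X_s\le B_i(t).\tag{1}$$
Moreover, $B_i(1)\ge1$. On $[1,\infty)$, $B_i(t)/\sqrt t$ is nondecreasing and $B_i(t)/t^\alpha$ is nonincreasing, for a known $\alpha\in[1/2,1)$.

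For a stochastic bandit algorithm, $\mu_i$ is the mean of its best arm and (1) is the assumption of [2]. Contextual learners with i.i.d. contexts are also covered. Valid envelopes include $\sqrt{kt}$ with $\alpha=1/2$, and $\sqrt{kt\log(e^2t)}$ with $\alpha=3/4$, for $k\ge1$.

Conversely, for finite $\mathcal X$, every law satisfying (1) comes from a finite-armed bandit algorithm. Take as arms the vertices of the polytope of laws on $\mathcal X$ with mean at most $\mu_i$, and randomize among them.

### A. The Benchmark and the Regret

Let $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $\mathcal M^*=\{i:\Delta_i=0\}$. The learners in $\mathcal M^*$ are *optimal*, and their combined own regret is $R^*(t)=\sum_{i\in\mathcal M^*}R_i(t)$.

The *loss* of a call is $\mu^*$ minus the conditional mean of its reward. It lies in $[0,1]$. The regret $R(t)$ is the expected total loss in $t$ rounds, which equals $t\mu^*$ minus the expected total reward. Let $H_i(t)$ be the part incurred on learner $i$. The *overhead* is
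$$H(t)=\sum_{i\notin\mathcal M^*}H_i(t).$$
A master that knew the values could avoid all overhead.

### B. The Training Time of a Learner

For $\epsilon\in(0,1]$, the *training time* $n_i(\epsilon)$ is the unique real $n\ge1$ with $B_i(n)=\epsilon n$. Put $p=1/(1-\alpha)$, and let $S(t)$ be the sum of the first $t$ rewards of a copy.

**Lemma 1.**

(a) We have $n_i(\epsilon)\ge\epsilon^{-2}$, and $u^2\le n_i(\epsilon/u)/n_i(\epsilon)\le u^p$ for $u\ge1$.

(b) We have $S(t)=t\mu_i-Y(t)+Z(t)$. Here $Y$ is nonnegative and nondecreasing, with $EY(t)=R_i(t)$. The process $Z$ is a martingale with conditional variances at most $1/4$, and $\Pr(\pm Z(t)\ge xt)\le e^{-2x^2t}$ for $x>0$.

(c) We have $E|S(t)-t\mu_i|\le\frac32B_i(t)$. Hence $\Pr(|S(t)/t-\mu_i|\ge x)\le3\epsilon/(2x)$ for $t\ge n_i(\epsilon)$.

*Proof.* For (a), use $B_i(t)\ge\sqrt t$ and $(t'/t)^{1/2}\le B_i(t')/B_i(t)\le(t'/t)^\alpha$ for $t'\ge t$. For (b), set $Y(t)=\sum_{s\le t}(\mu_i-E[X_s\mid X_1,\dots,X_{s-1}])$ and apply the Azuma–Hoeffding inequality. Part (c) follows from $E|Z(t)|\le\sqrt t/2$ and Markov's inequality. ∎

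A copy is thus exponentially unlikely to look too good. The chance that it looks too bad is controlled only by Markov's inequality. The algorithm below is built around this asymmetry.

## IV. A Retraining Algorithm with Logarithmic Regret

The algorithm *Retrain or Retire* (RoR) uses the parameters
$$d=\lceil p\rceil+1,\qquad L=\lceil3\log_2T\rceil,\qquad\epsilon_\ell=2^{-\ell},\qquad n_{i,\ell}=\lceil n_i(\epsilon_\ell)\rceil.$$
Each learner has $d$ *standing* copies, which are never restarted.

> **RoR.** Initially all learners are active. In stage $\ell=1,2,\dots$:
>
> 1. *Exploitation.* If only one learner is active, call its first standing copy until the end.
> 2. *Exploration.* Advance every standing copy of each active learner $i$ to age $Ln_{i,\ell}$. Let $\hat\mu_i$ be the largest average reward among its standing copies. Set $\theta=\max_{i\text{ active}}\hat\mu_i-25\epsilon_\ell$.
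> 3. *Training.* For each active $i$ with $\hat\mu_i<\theta$, run fresh copies one after another, each for $n_{i,\ell}$ rounds. A copy *passes* if its average reward is at least $\theta$. Stop and keep $i$ as soon as at least half of these copies have passed. If this has not happened after $L$ copies, retire $i$.

### A. Analysis of the Regret of RoR

Draw in advance independent reward sequences for all standing copies, and for $L$ fresh copies of each learner in each stage. Throughout this subsection, $K$ denotes constants depending only on $\alpha$.

A *mishap* is either of two events:

- an exploration phase ends with $|Z(Ln_{i,\ell})|>\epsilon_\ell Ln_{i,\ell}$ for a standing copy of an active learner;
- an optimal learner is retired.

We split the regret into the loss after the first mishap, the earlier loss on optimal learners, and the earlier loss on suboptimal learners. The next three lemmas bound these parts. They use the fact that, among $j$ independent events of probability at most $q$,
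$$\Pr(\text{at least half occur})\le(2\sqrt q)^j.\tag{2}$$

**Lemma 2.** The expected loss after the first mishap is at most $2d+1$.

*Proof.* The exploration phase of stage $\ell$ can finish only if $M\le T$ and $4^\ell\le T$. So at most $T^2$ pairs $(i,\ell)$ matter. For each pair, the first kind of mishap has probability at most $2de^{-2L}$, by Lemma 1(a,b).

Suppose the exploration phase ends with no mishap so far. Then every $\hat\mu_j\le\mu^*+\epsilon_\ell$, so
$$\theta\le\mu^*-24\epsilon_\ell.\tag{3}$$
By Lemma 1(c), each fresh copy of an optimal learner then fails with probability at most $1/16$. By (2), that learner is retired with probability at most $2^{-L}$.

A mishap therefore has probability at most $T^2(2d+1)2^{-L}\le(2d+1)/T$, and it costs at most $T$. ∎

**Lemma 3.** For $i\in\mathcal M^*$ and $t\le T$, the expected loss on $i$ in the first $t$ rounds and before any mishap is at most $(d+1)R_i(t)$.

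*Proof.* The standing copies have age at most $t$, so they contribute at most $dR_i(t)$.

Let $V_\ell$ be the event that the training of $i$ in stage $\ell$ begins within $t$ rounds and before any mishap. Given $V_\ell$, (2) and (3) show that more than $j$ fresh copies are used with probability at most $2^{-j}$. At most two are used in expectation. Whether a copy is started is independent of its own rewards. The conditional expected loss of this training is therefore at most
$$2B_i(n_{i,\ell})\le2\epsilon_\ell n_{i,\ell}\le4\epsilon_\ell n_i(\epsilon_\ell).$$

Let $Y$ belong to the first standing copy of $i$. On $V_\ell$, that copy has age $Ln_{i,\ell}\le t$ and average reward below $\mu^*-24\epsilon_\ell$. There has been no mishap, so $Y(t)\ge23\epsilon_\ell Ln_{i,\ell}$. By Lemma 1(a), the numbers $\epsilon_\ell n_i(\epsilon_\ell)$ at least double at each stage. Hence
$$\sum_\ell\mathbf 1_{V_\ell}\,4\epsilon_\ell n_i(\epsilon_\ell)\le\tfrac8{23}Y(t).$$
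Taking expectations bounds the loss of the fresh copies by $R_i(t)$. ∎

An optimal learner is retrained only after its own regret has exceeded the cost of retraining. This is why no factor $\log T$ multiplies $R_i$.

**Lemma 4.** For $i\notin\mathcal M^*$, the expected loss on $i$ before any mishap is at most $KL\Delta_in_i(\Delta_i)$.

*Proof.* Write $\Delta=\Delta_i$ and fix $i^*\in\mathcal M^*$. Before a mishap $i^*$ is active, so $i$ is never exploited.

Let $\Lambda_\ell$ be the total loss of the standing copies of $i$ up to age $Ln_{i,\ell}$, plus that of its $L$ fresh copies of stage $\ell$ up to age $n_{i,\ell}$. This bounds the loss on $i$ in stage $\ell$, and
$$E\Lambda_\ell\le(d+1)L(\Delta+\epsilon_\ell)n_{i,\ell}.$$
Let $\ell_0$ be the first stage with $\epsilon_\ell\le\Delta/100$. Both $n_i(\epsilon_\ell)$ and $\epsilon_\ell n_i(\epsilon_\ell)$ grow geometrically. The stages up to $\ell_0$ thus contribute at most $KL\Delta n_i(\epsilon_{\ell_0})$.

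For $\ell\ge\ell_0$, let $F_\ell$ be the union of two events:

- All standing copies of $i^*$ have average below $\mu^*-\Delta/4$ at age $Ln_{i^*,\ell}$. By Lemma 1(c), this has probability at most $(6\epsilon_\ell/\Delta)^d$.
- For some $1\le j\le L$, at least half of the first $j$ fresh copies of $i$ in stage $\ell$ have average at least $\mu_i+\Delta/2$. By Lemma 1(a,b) and (2), this has probability at most $4e^{-\Delta^2/(4\epsilon_\ell^2)}$.

Thus $\Pr(F_\ell)\le K2^{-d(\ell-\ell_0)}$.

If neither $F_\ell$ nor a mishap occurs, then $\theta\ge\mu_i+\Delta/2>\mu_i+\epsilon_\ell\ge\hat\mu_i$. In that case $i$ is trained and retired in stage $\ell$. The loss in stage $\ell+1$ is therefore at most $\mathbf 1_{F_\ell}\Lambda_{\ell+1}$.

The two factors depend on disjoint sets of copies, so they are independent. By Lemma 1(a), the later stages contribute at most
$$\sum_{\ell\ge\ell_0}K2^{-d(\ell-\ell_0)}\,L\Delta\,2^{p(\ell+1-\ell_0)}n_i(\epsilon_{\ell_0}).$$
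This series is geometric because $d\ge p+1$. Finally, $n_i(\epsilon_{\ell_0})\le200^pn_i(\Delta)$. ∎

The three lemmas give a bound that holds at every round up to the horizon.

**Theorem 1.** Under Assumption 1, RoR satisfies, for all $t\le T$,
$$H(t)\le K\log T\sum_{i\notin\mathcal M^*}\Delta_in_i(\Delta_i),\qquad R(t)\le(d+1)R^*(t)+H(t)+K.$$

*Proof.* Add the bounds of Lemmas 2–4. In the first inequality, the constant from Lemma 2 is absorbed because $\Delta_in_i(\Delta_i)\ge1$. If the sum is empty, then $H(t)=0$. ∎

**Remark 1.** For $B_i(t)=\sqrt{k_it}$, the theorem gives
$$R(T)\le4R^*(T)+O\Big(1+\sum_{i\notin\mathcal M^*}\frac{k_i\log T}{\Delta_i}\Big).$$
For the envelopes of [2], the factor $4$ becomes $6$ and $k_i$ becomes $k_i\log(ek_i/\Delta_i)$. In particular, unmodified UCB1 learners can be corralled with total regret $O(\log T)$. This answers the question of [2].

### B. The Number of Copies

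RoR stores only $dM+1$ copies at a time, but it starts $\Theta(\log T)$ fresh ones to retire a learner. It was shown in [2] that UCB-C fails with a single copy. The next theorem applies to every master.

**Theorem 2.** Let $M=2$, $B_1(t)=B_2(t)=\sqrt t$ and $1\le r\le\frac12\log T-2$. If a master starts at most $r$ copies of each learner, then some instance with gap $1/2$ has
$$H(T)\ge\frac{r\,T^{2/(r+2)}}{4e^4}.$$

*Proof.* Put $m=T^{2/(r+2)}/e^4$. Then $m\ge1$ and $rm\le T/2$. Learner 1 gives i.i.d. Bernoulli$(1/2)$ rewards. Let $A$ be the event that learner 2 is called at most $rm$ times.

In the first instance, learner 2 always gives $0$. If $\Pr(A)<1/2$, then $H(T)\ge rm/4$, as required.

Otherwise, consider a second instance. Each copy of learner 2 gives $0$ for $\tau$ rounds and $1$ afterwards, where $\Pr(\tau\ge s)=m^{-1/2}e^{-s/m}$ for $s\ge1$. Its value is $1$, and its regret is at most $m^{-1/2}\min(t,m)\le\sqrt t$.

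Passing to this instance multiplies the probability of each history in $A$ by at least $m^{-r/2}e^{-r}\ge rT^{-r/(r+2)}$. On $A$, the loss on learner 1 is at least $T/4$. Hence $H(T)\ge rT^{2/(r+2)}/8$. ∎

One copy therefore forces overhead $\Omega(T^{2/3})$. The uniform guarantee of Theorem 1 requires $\Omega(\log T)$ copies.

## V. The Exact Price of Training

From now on, $\mathcal X$ is finite and known. Fix a suboptimal learner $i$, and write $P,B,\Delta$ for $P_i,B_i,\Delta_i$. For a finite word $w$ of rewards, $P(w)$ is the probability that a copy begins with $w$. The loss of the next call is $\delta(w)\in[\Delta,1]$.

Let $\mathcal Q_i(\theta)$ be the set of laws satisfying (1) with envelope $B$ and value at least $\theta$. These sets have the following compactness property: if $Q_T\in\mathcal Q_i(\theta_T)$ and $\theta_T\to\theta$, then a subsequence converges on every word to a member of $\mathcal Q_i(\theta)$. This follows by a diagonal argument, since (1) is a list of closed conditions on the word probabilities and the value.

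### A. Training Rules

A *training rule* $\sigma$ starts a fresh copy and, after seeing $w$, calls it again with probability $\sigma(w)$. It makes at least one call and has bounded length. Let $W$ be the observed word, and let $P^\sigma$ be its law.

Let $\pi(w)$ be the product of $\sigma$ over all prefixes of $w$, including $w$ itself, with $\sigma(\emptyset)=1$. The expected loss of a run is
$$c_\sigma=E\sum_{s\le|W|}(\mu^*-W_s)=\sum_w\pi(w)P(w)\delta(w).\tag{4}$$
By the chain rule, its evidence against a law $Q$ is
$$\mathrm{KL}(P^\sigma\|Q^\sigma)=E\log\frac{P(W)}{Q(W)}=\sum_w\pi(w)P(w)\,\mathrm{KL}\big(P(\cdot|w)\,\|\,Q(\cdot|w)\big).\tag{5}$$
Define the *price of training* $C_i$ by
$$I_\sigma=\min_{Q\in\mathcal Q_i(\mu^*)}\mathrm{KL}(P^\sigma\|Q^\sigma),\qquad C_i=\inf_\sigma\frac{c_\sigma}{I_\sigma}.$$
The minimum exists by compactness and lower semicontinuity.

We will use data processing in the following form, where $\mathrm{Ent}$ is the binary entropy:
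$$\mathrm{KL}(\nu\|\nu')\ge\nu(A)\log\frac1{\nu'(A)}-\mathrm{Ent}(\nu(A)).\tag{6}$$

**Lemma 5.**

(a) $C_i\le\frac{13}{12}\Delta\lceil n_i(\Delta/12)\rceil$.

(b) Let $a(t)=t\Delta+R_i(t)$. If $\Gamma>0$ and $\Gamma(1-e^{-a(t)/\Gamma})\le B(t)$ for all $t\geq 1$, then $C_i\ge\Gamma$. In particular, $C_i\ge1$.

*Proof.* (a) Train for $m=\lceil n_i(\Delta/12)\rceil$ rounds, at cost at most $\frac{13}{12}\Delta m$. Consider the event $S(m)\le m(\mu^*-\Delta/2)$. By Lemma 1, it has probability at least $1-e^{-72}$ under $P$, and at most $1/4$ under every $Q\in\mathcal Q_i(\mu^*)$. So $I_\sigma\ge1$ by (6).

(b) Define a learner $Q$ that starts asleep. When called while asleep with history $w$, it stays asleep with probability $e^{-\delta(w)/\Gamma}$ and then draws its reward from $P(\cdot|w)$. Once awake, it gives i.i.d. Bernoulli$(\mu^*)$ rewards.

Let $A_t$ be the sum of the first $t$ values of $\delta$ along a reward sequence. Then $Q(w)\ge P(w)e^{-A_{|w|}/\Gamma}$. By (4) and (5), $\mathrm{KL}(P^\sigma\|Q^\sigma)\le c_\sigma/\Gamma$ for every $\sigma$.

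The conditional means of $Q$ are at most $\mu^*$. Its regret at time $t$ is
$$E_P\sum_{s\le t}(A_s-A_{s-1})e^{-A_s/\Gamma}\le E_P\,\Gamma(1-e^{-A_t/\Gamma})\le\Gamma(1-e^{-a(t)/\Gamma}),$$
by comparison with an integral and Jensen's inequality. Hence $Q\in\mathcal Q_i(\mu^*)$. ∎

If $R_i\le B/2$ and $\Delta\le1/2$, part (b) applies with $\Gamma=2\Delta n_i(2\Delta)$. Indeed, $a(t)\le B(t)$ for $t\le n_i(2\Delta)$, and $\Gamma\le B(t)$ for larger $t$. In this case $C_i$ has the same order as the coefficient in Theorem 1, for any envelope.

### B. A Lower Bound on the Overhead

A family of masters, one for each horizon, is *consistent* if $R(T)=o(T^\gamma)$ for all $\gamma>0$ on every instance with a unique best learner whose own regret is bounded. RoR is consistent.

The hardest alternative to $P$ can depend on $T$, whereas consistency concerns fixed instances. The next lemma replaces a sequence of alternatives by a single one, for training runs of all lengths.

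**Lemma 6.** Let $\mu^*<1$ and $0<\eta\le1/2$. Suppose $Q_T\in\mathcal Q_i(\mu^*)$ converges on every word to $Q\in\mathcal Q_i(\mu^*)$. Then some learner $\tilde Q$ has envelope $B$, bounded regret and value above $\mu^*$, and satisfies, for all large $T$ and all $\sigma$,
$$\mathrm{KL}(P^\sigma\|\tilde Q^\sigma)\le\mathrm{KL}(P^\sigma\|Q_T^\sigma)+5\eta E|W|.$$

*Proof.* Let $\mu'$ be the value of $Q$. Choose an integer $m\ge\eta^{-2}$ such that $\eta/(2t^2)\ge(1-\eta)^t$ for all $t>m$. Consider two learners:

- The first follows $Q$ for $m$ rounds.
- The second follows $P$ for an independent time $\tau$, where $\Pr(\tau\ge t)=1/(2t^2)$ for $t\ge1$. Note that $E\tau<1$.

Afterwards, both give i.i.d. Bernoulli$(\mu')$ rewards. Both have value $\mu'$, envelope $B$ and bounded regret.

Mix them with weights $1-\eta$ and $\eta$. Then replace each displayed reward by $1$, independently with probability $\eta$. This multiplies the regret by $1-\eta$ and changes the value to $\mu'+\eta(1-\mu')>\mu^*$. Call the result $\tilde Q$.

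There are finitely many words of length at most $m$. So for large $T$ and all nonempty $w$ with $P(w)>0$,
$$\tilde Q(w)\ge(1-\eta)^{|w|}\Big[(1-\eta)Q(w)+\frac{\eta P(w)}{2|w|^2}\Big]\ge(1-\eta)^{2|w|}Q_T(w)\quad\text{if }|w|\le m,$$
$$\tilde Q(w)\ge(1-\eta)^{|w|}\frac{\eta P(w)}{2|w|^2}\ge(1-\eta)^{2|w|}P(w)\quad\text{if }|w|>m.$$
Therefore
$$\mathrm{KL}(P^\sigma\|\tilde Q^\sigma)\le4\eta E|W|+E\Big[\mathbf 1_{|W|\le m}\log\frac{P(W)}{Q_T(W)}\Big].$$

Let $\rho=\Pr(|W|>m)\le\eta^2E|W|$. By the log-sum inequality, the words longer than $m$ contribute at least
$$\rho\log\rho\ge-\sqrt\rho\ge-\eta E|W|$$
to $\mathrm{KL}(P^\sigma\|Q_T^\sigma)$. The claim follows. ∎

**Theorem 3.** If $\mu^*<1$, every consistent family satisfies $\liminf_{T\to\infty}H_i(T)/\log T\ge C_i$ for each $i\notin\mathcal M^*$.

*Proof.* Assume the lower limit is finite, and pass to a subsequence attaining it.

Let $N_T(w)$ be the expected number of calls to copies of $i$ with history $w$. Each call with history $wx$ follows a call with history $w$ that returned $x$. Hence
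$$\sigma_T(wx):=\frac{N_T(wx)}{N_T(w)P(x|w)}\le1,$$
where $0/0=0$. This defines a training rule of length at most $T$, with $N_T(w)=N_T(\emptyset)\pi(w)P(w)$. By (4),
$$H_i(T)=N_T(\emptyset)c_{\sigma_T}\ge\Delta N_T(\emptyset)E|W|.$$

By the definition of $C_i$, some $Q_T\in\mathcal Q_i(\mu^*)$ has $\mathrm{KL}(P^{\sigma_T}\|Q_T^{\sigma_T})\le c_{\sigma_T}/C_i$. Pass to a convergent subsequence and take $\tilde Q$ from Lemma 6.

Form a second instance by replacing $P$ with $\tilde Q$. Let $D_T$ be the divergence between the laws of the master's history in the two instances. By the chain rule and (5),
$$D_T=N_T(\emptyset)\,\mathrm{KL}(P^{\sigma_T}\|\tilde Q^{\sigma_T})\le H_i(T)\Big(\frac1{C_i}+\frac{5\eta}\Delta\Big).$$

Let $A$ be the event that $i$ is called at most $T/2$ times. In the original instance, $\Pr(A)\to1$ because $H_i(T)=O(\log T)$. In the second instance, $i$ is the unique best learner and has bounded regret, so consistency gives $\Pr(A)\le T^{-1+o(1)}$. By (6), $D_T\ge(1-o(1))\log T$. Let $\eta\to0$. ∎

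### C. An Algorithm That Attains the Lower Bound

Rules with rational probabilities suffice in the definition of $C_i$. Raising continuation probabilities slightly changes the cost continuously. It cannot reduce the evidence, because the old run can be simulated from the new one. List the rational rules as $\sigma_1,\sigma_2,\dots$, with repetitions, so that $\sigma_j$ has length at most $j$.

The algorithm *Train, Certify and Commit* (TCC) uses, for large $T$, the control functions
$$g=\lceil\log\log\log T\rceil,\qquad\epsilon=g^{-2},\qquad h=\lceil\sqrt{\log T}\rceil.$$
To *fall back* means to run RoR afresh on all learners for the remaining rounds. RoR is always given the parameter $T$.

> **TCC.**
>
> 1. *Exploration.* Run one copy of each learner $i$ for $h$ rounds, and let $\hat\mu_i$ be its average reward. For each $j\le g$, make $h$ runs of $\sigma_j$ on $i$, and let $\hat\nu_{ij}$ be the empirical law of the observed words. Set $\theta=\max_i\hat\mu_i-2\epsilon$ and $\mathcal A=\{i:\hat\mu_i\ge\theta\}$.
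> 2. *Training.* For each $i\notin\mathcal A$, let $\Pi_{ij}$ be the set of laws within $\ell_1$-distance $2\epsilon$ of $\hat\nu_{ij}$. Compute
> $$\hat I_{ij}=\inf_{\nu\in\Pi_{ij},\,Q\in\mathcal Q_i(\theta)}\mathrm{KL}(\nu\|Q^{\sigma_j}),\qquad\hat c_{ij}=\frac4g+\sum_w\hat\nu_{ij}(w)\sum_{s\le|w|}(\theta-w_s).$$
> Among $j\le g$ with $\hat I_{ij}\ge1/g$, choose one minimizing $\hat c_{ij}/\hat I_{ij}$. Make $h+\lceil(\log T)/\hat I_{ij}\rceil$ new runs of $\sigma_j$. Fall back if no $j$ qualifies, or if the new empirical law is outside $\Pi_{ij}$.
> 3. *Exploitation.* Run RoR afresh on $\mathcal A$. Fall back as soon as the sum of $\theta-X_s$ over the rewards of this phase exceeds $h$.

We use Csiszár's form of Sanov's inequality [15]. If $\Pi$ is a closed convex set of laws on a finite set, then the empirical law of $N$ independent samples from $\nu_0$ lies in $\Pi$ with probability at most $\exp(-N\inf_{\nu\in\Pi}\mathrm{KL}(\nu\|\nu_0))$.

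**Theorem 4.** Let $C=\sum_{i\notin\mathcal M^*}C_i$. On every instance, TCC satisfies
$$H(T)\le(C+o(1))\log T,\qquad R(T)\le(\beta+o(1))R^*(T)+(C+o(1))\log T.$$
Here $\beta=1$ if the best learner is unique, and $\beta=d+1$ otherwise.

*Proof.* We bound the loss of each phase.

*Exploration.* This phase lasts $O(g^2h)=o(\log T)$ rounds. Let $\mathcal E$ be the event that $|\hat\mu_i-\mu_i|\le\epsilon$ and $\|\hat\nu_{ij}-P_i^{\sigma_j}\|_1\le\epsilon$ for all $i$ and all $j\le g$.

Each rule has at most $|\mathcal X|^{g+1}=h^{o(1)}$ outcomes. An empirical law from at least $h$ runs thus has expected $\ell_1$ error at most $\sqrt{|\mathcal X|^{g+1}/h}$. With Lemma 1(c) and Markov's inequality, this gives
$$\Pr(\mathcal E^c)\le h^{\alpha-1+o(1)}=o(g^{-2}).$$
On $\mathcal E$, for large $T$, we have $\mathcal A=\mathcal M^*$ and $\mu^*-3\epsilon\le\theta\le\mu^*-\epsilon$. Runs have length at most $g$, so also $c_{\sigma_j}\le\hat c_{ij}\le c_{\sigma_j}+8/g$.

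*Training.* This phase lasts $O(g^2\log T)$ rounds, so its contribution on $\mathcal E^c$ is $o(\log T)$.

Fix a suboptimal $i$ and an index $j$ with $I_{\sigma_j}>0$. On $\mathcal E$,
$$\hat I_{ij}\ge\inf\big\{\mathrm{KL}(\nu\|Q^{\sigma_j}):\|\nu-P_i^{\sigma_j}\|_1\le3\epsilon,\ Q\in\mathcal Q_i(\mu^*-3\epsilon)\big\}.$$
The right side is deterministic. By compactness and joint lower semicontinuity, its lower limit is at least $I_{\sigma_j}$. So $j$ eventually qualifies, and the chosen index $j'$ has
$$c_{\sigma_{j'}}/\hat I_{ij'}\le\hat c_{ij}/\hat I_{ij}\le c_{\sigma_j}/I_{\sigma_j}+o(1).$$
Given the first phase, the expected loss of training $i$ is at most $(h+1)g+(c_{\sigma_{j'}}/\hat I_{ij'})\log T$. Since $j$ was arbitrary, this is at most $(C_i+o(1))\log T$.

*Exploitation.* On $\mathcal E$, this phase has no overhead, and its regret is at most $\beta R^*(T)+K$. This follows from Theorem 1, and from the fact that RoR on one learner runs a single copy. Stopping early cannot increase the loss. On $\mathcal E^c$, there are three cases:

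- If $\mathcal A$ contains an optimal learner, Theorem 1 applies, and its bounds are multiplied by $\Pr(\mathcal E^c)=o(1)$.
- If $\theta>\mu^*$, the stopping condition gives $\sum_s(\mu^*-X_s)\le h+1$.
- Otherwise, some optimal learner $i\notin\mathcal A$ has $P_i\in\mathcal Q_i(\theta)$. By Sanov's inequality, its new empirical law lies in $\Pi_{ij'}$ with probability at most $1/T$. This case contributes at most $1$.

*Falling back.* By Theorem 1, it suffices to show that TCC falls back with probability $o(1)$. Work on $\mathcal E$. With probability $1-o(1)$, each new empirical law in step 2 is within $\epsilon$ of the true law, so it lies in the required set.

In step 3, write the total reward after $t$ rounds as $t\mu^*-Y(t)+Z(t)$, where $Y$ is the cumulative loss and $Z$ is a martingale. Theorem 1 gives $EY(t)=O(t^\alpha)$ uniformly in $t\le T$. Doob's inequality gives $E\max_{s\le t}|Z(s)|\le\sqrt t$.

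Falling back at time $t$ requires $t>h$ and $Y(t)+|Z(t)|>\epsilon t$. By Markov's inequality, this happens for some $t\in(2^uh,2^{u+1}h]$ with probability $O((2^uh)^{\alpha-1}/\epsilon)$. The sum over $u\ge0$ is $o(1)$. ∎

TCC is consistent. Theorems 3 and 4 therefore show that the optimal overhead is $(C+o(1))\log T$ on every instance with $\mu^*<1$.

### D. The Price for Square-Root Envelopes

Let $\kappa=\min_{x>0}x/(1-e^{-x})^2=2.455\ldots$

**Theorem 5.** Let $B(t)=\sqrt{kt}$ with $k\ge1$.

(a) Every suboptimal learner has $k/(2\Delta)\le C_i\le158\,k/\Delta$.

(b) If $P$ and $\mu^*$ are fixed and $k\to\infty$, then $C_i=(\kappa+o(1))k/\Delta$.

*Proof.* (a) The upper bound is Lemma 5(a). For the lower bound, put $\Gamma=k/(2\Delta)$. Since $a(t)\le t\Delta+B(t)$,
$$\frac1{B(t)}-\frac1{a(t)}\le\frac{t\Delta}{B(t)^2}=\frac1{2\Gamma}.$$
The inequality $1-e^{-y}\le2y/(2+y)$ then gives
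$$\Gamma(1-e^{-a(t)/\Gamma})\le\Big(\frac1{a(t)}+\frac1{2\Gamma}\Big)^{-1}\le B(t),$$
so Lemma 5(b) applies.

(b) Fix $k_0$ with $R_i(t)\le\sqrt{k_0t}$. Since $1-e^{-y}\le\sqrt{y/\kappa}$,
$$\Gamma(1-e^{-a(t)/\Gamma})\le\Gamma(1-e^{-t\Delta/\Gamma})+R_i(t)\le\sqrt{\Gamma t\Delta/\kappa}+\sqrt{k_0t}.$$
For $k>k_0$, Lemma 5(b) gives $C_i\ge\kappa(\sqrt k-\sqrt{k_0})^2/\Delta$.

For the upper bound, let $x$ attain the minimum defining $\kappa$. Fix an integer $J$ and $\eta\in(0,1)$, and set
$$b=\Big\lceil\frac{x\kappa k}{J\Delta^2}\Big\rceil,\qquad U=\sum_{j=1}^Je^{-xj/J},\qquad\lambda_j=\frac{e^{-xj/J}}U,\qquad\bar x=\sum_{j=1}^J\lambda_j\frac{xj}J.$$
The rule $\sigma$ draws $j$ with probability $\lambda_j$ and trains for $j$ blocks of $b$ rounds. Its cost is $(1+o(1))\bar x\kappa k/\Delta$.

Let $G_j$ be the event that each of the first $j$ blocks has average reward at most $\mu^*-(1-\eta)\Delta$. By the Azuma–Hoeffding inequality, $P(G_J)\to1$.

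For $Q\in\mathcal Q_i(\mu^*)$, put $q_j=Q(G_j)$. Applying Lemma 1(b) and Markov's inequality to each block, and summing, gives
$$(1-\eta)\Delta b\sum_jq_j\le\sqrt{kJb}+J\sqrt b/2.$$
We have $\sqrt{x\kappa}=x/(1-e^{-x})$ and $U\ge e^{-x/J}J(1-e^{-x})/x$. Hence $\sum_jq_j/U\le(1+o(1))e^{x/J}/(1-\eta)$. By Jensen's inequality, uniformly in $Q$,
$$\sum_j\lambda_j\log\frac1{q_j}\ge\bar x-\log\frac{\sum_jq_j}U\ge\bar x-\frac xJ+\log(1-\eta)-o(1).$$
Applying (6) to $G_j$ for each run length gives $\liminf_kI_\sigma\ge\bar x-x/J+\log(1-\eta)$.

Finally, let $J\to\infty$ and $\eta\to0$. Since $\bar x$ tends to a positive limit, $\limsup_kC_i\Delta/k\le\kappa$. ∎

**Remark 2.** A fixed training length cannot attain $\kappa$. Suppose $P$ is i.i.d. and every run has length $m$. An admissible alternative follows $P$ for the whole run with probability $\min(1,\sqrt{k/m}/\Delta)$, and gives Bernoulli$(\mu^*)$ rewards otherwise and afterwards. Hence
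$$\frac{c_\sigma}{I_\sigma}\ge\frac k\Delta\min_{y>1}\frac{2y}{\log y}=\frac{2ek}\Delta,$$
which is more than twice the optimum for large $k$.

**Remark 3.** Some knowledge of the envelope is necessary. Suppose a family of masters is consistent for $\sqrt{kt}$ with every $k$. By Theorems 3 and 5(a), it has $H(T)/\log T\to\infty$ on every such instance with a suboptimal learner and $\mu^*<1$.

## VI. Conclusion

Stochastic learners known only through bounds on their expected regret can be corralled with logarithmic overhead, which answers the question of [2]. The optimal coefficient is the price of training: the least regret per unit of evidence over all training rules.

Both algorithms use the horizon and may start fresh copies, as in [2]. The exact constant is proved for finitely many reward values, and TCC is an asymptotic construction whose lower-order terms vanish slowly. The lower bounds concern masters that know only the envelopes. A master that knows the learners' code may do better on particular instances.
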